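# Network-size dependence of the regret of distributed online second-order dynamics: a phase transition at half the stability limit

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Mateos-Núñez and Cortés showed that proportional-integral subgradient dynamics over switching connected undirected graphs has agent regret $\mathcal O(N^{3/2}\log T/(1-\rho))$ for Lipschitz, locally strongly convex costs. Here $N$ is the number of agents, $\rho$ is a Euclidean contraction factor, and the consensus stepsize $\sigma$ is any number below a stability limit $\sigma^*$. We determine how far $N^{3/2}$ can be lowered for this algorithm. The infimum of the exponents of $N$ that are valid for every range of Laplacian eigenvalues is $1+\gamma$, where $\gamma$ is a function of $\sigma/\sigma^*$ given by a scalar inequality. It vanishes for $\sigma\le\sigma^*/2$, lies strictly between $0$ and $1/2$ beyond that point, and tends to $1/2$ at $\sigma^*$. At the stepsize that minimizes $\rho$, the original bound is attained up to a constant depending only on the proportional gain, provided $N$ is a large power of $4$ and the allowed eigenvalue ratio is at least $\log_4N$. The main tool is a sharp spectral condition for a Laplacian step to be nonexpansive in $\ell_r$ on every weighted graph.**

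## I. Introduction

The stepsize of a consensus iteration is usually chosen by looking at eigenvalues. The regret of an individual agent, however, depends on the error at a single node. Passing from the Euclidean norm to a single node costs a factor $\sqrt N$, which appears in many regret bounds and is often an artifact of the proof. We show that for the second-order dynamics of Mateos-Núñez and Cortés [1] it can be real, and we compute how much of it is real as a function of the stepsize.

*Literature review:* The regret bound of [1] has order $N^{3/2}\log T/(1-\rho)$ on the whole stability interval. The work [2] extends the algorithm to jointly connected digraphs. A factor $N^{3/2}$ also appears for distributed online gradient descent [3]. For nonnegative mixing matrices, a truncation argument as in [4] replaces $\sqrt N$ by a logarithm. Wan et al. [5] obtain nearly linear dependence on $N$ for several earlier algorithms. For a fixed stochastic matrix with spectral gap $\delta$, they also give an algorithm with regret $\mathcal O(N\delta^{-1/2}\log N\log T)$ and a lower bound $\Omega(N\delta^{-1/2}\log T)$. These upper bounds do not cover the full stepsize range of [1], which allows negative self-weights, as spectrally optimal averaging often does [6]. The lower bound is linear in $N$ at a fixed gap. We know of no earlier superlinear power lower bound for the dynamics of [1] at a fixed gap.

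Difference schemes that are stable in $\ell_2$ but not in the maximum norm are a classical subject [7]. The $L^r$ norm of the identity minus an expectation was computed by Franchetti [8], and [9] treats conditional expectations and considers scalar multiples of the expectation. In our setting these operators correspond to complete graphs and their disjoint unions.

*Statement of contributions:* We prove an upper bound with exponent $1+\gamma<3/2$ at every stable stepsize, and a lower bound whose exponent approaches $1+\gamma$ as the allowed eigenvalue ratio grows. We show that the bound of [1], including its gap factor, is attained at its own optimal stepsize for suitable $N$ and eigenvalue ratios. We also show that, whenever the ratio exceeds one, a polynomial loss occurs beyond $\sigma^*/2$ even on fixed graphs of bounded degree. All lower bounds concern this algorithm and the coefficient of $\log T$ as $T\to\infty$. The upper bound rests on the fact that complete graphs are extremal for $\ell_r$ stability among all weighted graphs with a given largest eigenvalue.

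*Organization:* Section II fixes notation and Section III defines the worst-case regret. Section IV states the results and Section V proves them. Section VI lists open questions, and the appendix treats the scalar inequality.

## II. Preliminaries

*Linear algebra:* We write $\|\cdot\|_r$ for the $\ell_r$ norm and its induced matrix norm, so $\|A\|_\infty$ is the largest absolute row sum. The Euclidean norm of a decision in $\mathbb R^d$ is $|\cdot|$. We set $\mathrm M_m=\frac1m\mathbb 1\mathbb 1^\top\in\mathbb R^{m\times m}$ and $\mathrm M=\mathrm M_N$. A bar denotes the average over agents. Matrices of size $N$ act blockwise on $(\mathbb R^d)^N$.

*Graph theory:* Graphs are undirected, with weights $\mathsf a_{ij}\ge0$. The Laplacian satisfies
$$\zeta^\top\mathsf L\xi=\sum_{i<j}\mathsf a_{ij}(\xi_i-\xi_j)(\zeta_i-\zeta_j).$$
We use the following result of Lubotzky, Phillips and Sarnak [10]. For each prime $D\equiv1\pmod4$ there are connected $(D+1)$-regular graphs, with arbitrarily large numbers $N$ of vertices, whose girth is at least $\frac23\log_DN$ and whose adjacency eigenvalues other than $D+1$ have modulus at most $2\sqrt D$.

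## III. Problem statement

Fix a proportional gain $a>2$. The algorithm of [1] is
$$\begin{aligned}x_{t+1}&=x_t-\sigma\mathsf L_t(ax_t+z_t)-\eta_tg_t,\\ z_{t+1}&=z_t+\sigma\mathsf L_tx_t,\end{aligned}\tag{1}$$
where $g_t^i\in\partial f_t^i(x_t^i)$ and $\eta_t=1/(pt)$. The regret of agent $j$ against $u\in\mathbb R^d$ is
$$\mathcal R^j(u,T)=\sum_{t=1}^T\sum_{i=1}^N\big(f_t^i(x_t^j)-f_t^i(u)\big).$$

The graphs are connected, with nonzero Laplacian eigenvalues in $[\underline\Lambda,\overline\Lambda]$. Since only $\sigma\mathsf L_t$ enters (1), we normalize this interval to $[1/\chi,1]$, where $\chi=\overline\Lambda/\underline\Lambda$, and call such Laplacians *admissible*. Put
$$\mu=\tfrac a2+\sqrt{\tfrac{a^2}4-1}>1,\qquad\kappa=\frac{\mu^2+1}{\mu^2-1}.$$
The stability limit in [1] is $\sigma^*=2/\mu$. We parametrize the stepsize by
$$\theta=\sigma\mu=2\sigma/\sigma^*\in(0,2),\qquad\beta=\theta-1.$$
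The contraction factor of [1] is then $\rho=\max\{|1-\theta|,|1-\theta/(\mu^2\chi)|\}$.

An *instance* consists of a dimension, an initial state, an agent $j$, a comparator $u$, and infinite sequences of admissible Laplacians and convex costs. The costs have subgradients bounded by $H$ on $\mathbb R^d$ and nonempty, uniformly bounded sets of minimizers. They are $p$-strongly convex on a ball containing $u$ and all the iterates $x_t^i$. This is the role of the local strong convexity hypothesis in [1]. Define
$$\Gamma_N(\theta,\chi)=\sup_{\text{instances}}\ \limsup_{T\to\infty}\frac{p\,\mathcal R^j(u,T)}{H^2\ln T}.$$
The bound in [1, Proposition V.5] reads $\Gamma_N\le C_aN^{3/2}/(1-\rho)$. Here and below, $C_a$ denotes a constant depending only on $a$.

## IV. Worst-case regret of the saddle-point dynamics

For $\theta\in(1,2)$ and $r\ge2$, consider the condition
$$|1+y|^r-|1-\beta y|^r\ge r\theta y\qquad\text{for all }y\in\mathbb R.\tag{2}$$
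Let $r(\theta)$ be the largest $r\ge2$ for which (2) holds, and set
$$\gamma(\theta)=\begin{cases}0,&0<\theta\le1,\\ 1/r(\theta),&1<\theta<2.\end{cases}$$
Lemma A.1 shows that $r(\theta)$ exists and that $0<\gamma<1/2$ on $(1,2)$, with limits $0$ and $1/2$ at the endpoints. For example, $\gamma\le1/4$ exactly when $\theta\le1.435\ldots$

**Theorem IV.1. (The exponent of the network size):** *Let $\theta\in(0,2)$ and $\gamma=\gamma(\theta)$.*

*(i) For all $\chi\ge1$, $N\ge2$ and $T\ge1$, every instance satisfies*
$$\mathcal R^j(u,T)\le4\kappa N^{1+\gamma}\,\frac{3+(1-2\gamma)\ln N}{1-\rho}\Big(\frac{H^2}p(1+\ln T)+HZ\Big),$$
*where $Z=\max_i(|x_1^i|+\mu|z_1^i|)$.*

*(ii) For every $\gamma'<\gamma$ there is $\chi_0$ such that, for each $\chi\ge\chi_0$, one has $\Gamma_N(\theta,\chi)\ge N^{1+\gamma'}$ for all sufficiently large $N$.*

*In particular,*
$$\lim_{\chi\to\infty}\ \liminf_{N\to\infty}\frac{\ln\Gamma_N(\theta,\chi)}{\ln N}=1+\gamma(\theta),$$
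*and the same holds with $\limsup$.*

The bound of [1] is smallest at the stepsize that minimizes $\rho$, namely
$$\theta_{\rm opt}=\frac{2\mu^2\chi}{\mu^2\chi+1},\qquad\text{where}\quad1-\rho=\frac2{\mu^2\chi+1}.$$

**Theorem IV.2. (Tightness at the spectrally optimal stepsize):** *There are $c>0$ and $n_0$, depending only on $a$, such that for $N=4^n$ and $\chi\ge n\ge n_0$,*
$$\Gamma_N(\theta_{\rm opt},\chi)\ge c\,\frac{N^{3/2}}{1-\rho}.$$

Replacing $\theta_{\rm opt}$ by $1$ reduces $1-\rho$ by less than a factor of two. In the regime of Theorem IV.2, this replacement lowers $\Gamma_N$ by a factor of order at least $\sqrt N/\ln N$, by Theorem IV.1(i).

The two lower bounds above switch among weighted complete graphs. The location of the threshold depends on neither switching nor density.

**Theorem IV.3. (Polynomial loss on a fixed graph):** *For every $\theta\in(1,2)$ and $\chi>1$ there is $\delta>0$ such that $\Gamma_N(\theta,\chi)\ge N^{1+\delta}$ for infinitely many $N$. The instances use one fixed regular graph with equal weights and degree independent of $N$.*

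Thus, for each $\chi>1$, we have $\Gamma_N=\mathcal O(N\log N)$ if and only if $\sigma\le\sigma^*/2$.

## V. Regret analysis

The argument has four parts.

- Section V-A characterizes when a Laplacian step is nonexpansive in $\ell_r$.
- Section V-B derives the regret bound from this characterization.
- Section V-C turns a large response at one agent into large regret.
- Section V-D constructs graph sequences with large responses.

Throughout we use the diagonalization of (1) from [1]. Since $a=\mu+1/\mu$, the variables $w^+=x+z/\mu$ and $w^-=x+\mu z$ satisfy
$$w^\pm_{t+1}=(\mathrm I-\theta_\pm\mathsf L_t)w_t^\pm-\eta_tg_t,\qquad x=\frac{\mu^2w^+-w^-}{\mu^2-1},\tag{3}$$
where $\theta_+=\theta$ and $\theta_-=\theta/\mu^2$. To a list $\mathsf L_1,\dots,\mathsf L_k$ we associate
$$\Phi^\pm=(\mathrm I-\theta_\pm\mathsf L_k)\cdots(\mathrm I-\theta_\pm\mathsf L_1),\qquad\Psi=\frac{\mu^2\Phi^+-\Phi^-}{\mu^2-1}.$$
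Without subgradients, $k$ rounds take the state $(v,0)$ to a state with $x=\Psi v$.

### A. Nonexpansiveness of a Laplacian step

**Proposition V.1. (Sharp $\ell_r$ stability condition):** *Let $\theta\in(1,2)$ and $r\ge2$. If (2) holds, then $\|\mathrm I-\mathsf L\|_r\le1$ for every weighted graph with $\lambda_{\max}(\mathsf L)\le\theta$. If (2) fails, then $\|\mathrm I-\theta(\mathrm I-\mathrm M_m)\|_r>1$ for all large $m$.*

The proof compares the bilinear form of $\mathsf L$ with its quadratic form at an auxiliary vector. That vector is a signed distance to a monotone curve in the Minkowski plane. Its square is the gap associated with the Fitzpatrick function [11], whose pseudo-Euclidean interpretation appears in [12]. Step 2 below uses the classical reverse triangle inequality.

*Proof.* Suppose (2) fails at $y$. Let $v=(y,-\frac y{m-1},\dots,-\frac y{m-1})$, which has mean zero. The matrix $\mathrm I-\theta(\mathrm I-\mathrm M_m)$ maps $\mathbb 1+v$ to $\mathbb 1-\beta v$, and as $m\to\infty$,
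$$\|\mathbb 1-\beta v\|_r^r-\|\mathbb 1+v\|_r^r\longrightarrow|1-\beta y|^r-|1+y|^r+r\theta y>0.$$
This proves the second claim.

Now assume (2). Put $q=r/(r-1)$ and $J(s)=\operatorname{sign}(s)|s|^{r-1}$. For $P=(\xi,\zeta)\in\mathbb R^2$ define
$$Y(P)=\frac{|\xi|^r}r+\frac{|\zeta|^q}q-\xi\zeta,\qquad\Delta(P)=-\xi\zeta.$$
The points $Q_s=(s,J(s))$ form an increasing curve, symmetric about the origin.

*Step 1: $\theta\Delta(P-Q_s)\le Y(P)$ for all $P$ and $s$.* We have
$$Y(P)-\theta\Delta(P-Q_s)=\frac{|\xi|^r}r-\theta(\xi-s)J(s)+\frac{|\zeta|^q}q-\zeta\big(s-\beta(\xi-s)\big).$$
By Young's inequality this is at least
$$\frac1r\Big(|\xi|^r-|s-\beta(\xi-s)|^r-r\theta(\xi-s)J(s)\Big).$$
For $s\ne0$, write $\xi=s(1+y)$ and apply (2) to see that this is nonnegative. For $s=0$, use $\beta<1$.

*Step 2: there is $h:\mathbb R^2\to\mathbb R$ such that, for all $P,P'$,*
$$\theta h(P)^2\le Y(P),\qquad\Delta(P-P')\le\big(h(P)-h(P')\big)^2.\tag{4}$$
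On the cone $\mathcal C=\{\xi\ge0,\ \zeta\le0\}$, the function $\tau=\sqrt\Delta$ is concave and positively homogeneous, hence superadditive. For $P$ on or below the curve, meaning $\zeta\le J(\xi)$, set
$$h(P)=\sup\{\tau(P-Q_s):P-Q_s\in\mathcal C\}.$$
The set is nonempty because $s=\xi$ qualifies, and $h=0$ on the curve. Extend $h$ to the plane by $h(-P)=-h(P)$. Step 1 gives the first inequality in (4).

If $\Delta(P-P')>0$, then $P-P'$ or $P'-P$ lies in $\mathcal C$. So it suffices to show that $h(P)-h(P')\ge\tau(P-P')$ whenever $P-P'\in\mathcal C$. There are three cases.

- If $P'$ is on or below the curve, so is $P$. Whenever $P'-Q_s\in\mathcal C$, we have $P-Q_s\in\mathcal C$ and $\tau(P-Q_s)\ge\tau(P-P')+\tau(P'-Q_s)$. Take the supremum over $s$.
- If $P$ is on or above the curve, apply the first case to the pair $(-P',-P)$.
- Otherwise the segment from $P'$ to $P$ meets the curve at some $Q_s$. Then $h(P)\ge\tau(P-Q_s)$ and $-h(P')\ge\tau(Q_s-P')$. These two lower bounds add up to $\tau(P-P')$.

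*Step 3: conclusion.* Given $\xi,\zeta\in\mathbb R^N$, let $P_i=(\xi_i,\zeta_i)$ and $h_i=h(P_i)$. By (4),
$$-\zeta^\top\mathsf L\xi=\sum_{i<j}\mathsf a_{ij}\Delta(P_i-P_j)\le h^\top\mathsf Lh\le\theta\sum_ih_i^2\le\sum_iY(P_i).$$
Hence $\zeta^\top(\mathrm I-\mathsf L)\xi\le\|\xi\|_r^r/r+\|\zeta\|_q^q/q$. Taking unit vectors and using duality completes the proof. □

### B. Upper bound on agent regret

**Lemma V.2. (Bound on the largest disagreement):** *Let $G_k=\min\{2N^\gamma,\sqrt N\rho^k\}$ and $e_t=\max_i|x_t^i-\bar x_t|$. For admissible Laplacians and arbitrary vectors $g_t$, the dynamics (1) satisfies*
$$e_t\le\kappa\Big(G_{t-1}Z+\sum_{s<t}G_{t-1-s}\,\eta_s\max_i|g_s^i|\Big).\tag{5}$$
*Moreover,*
$$1\le G:=\sum_{k\ge0}G_k\le N^\gamma\,\frac{3+(1-2\gamma)\ln N}{1-\rho}.$$

*Proof.* Consider any $k$ admissible Laplacians. If $\theta\le1$, each factor of $\Phi^\pm$ is stochastic, because $\mathsf L_{ii}\le\lambda_{\max}(\mathsf L)\le1$. If $\theta>1$, each factor is nonexpansive in $\ell_{r(\theta)}$ by Proposition V.1. In both cases $\|\Phi^\pm\|_\infty\le N^\gamma$. Also,
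$$\|\Phi^\pm-\mathrm M\|_\infty\le\sqrt N\,\|\Phi^\pm-\mathrm M\|_2\le\sqrt N\rho^k.$$
Thus $\|\Phi^\pm-\mathrm M\|_\infty\le G_k$, and (5) follows by unrolling (3).

To bound $G$, we truncate as in [4] at $k_0=\lceil(\frac12-\gamma)\ln N/(1-\rho)\rceil$. Since $\sqrt N\rho^{k_0}\le N^\gamma$, we get $G\le2N^\gamma k_0+N^\gamma/(1-\rho)$, which gives the claim. □

*Proof of Theorem IV.1(i).* The Lipschitz bound and strong convexity give
$$f_t^i(x_t^j)-f_t^i(u)\le3He_t+(g_t^i)^\top(\bar x_t-u)-\tfrac p2|x_t^i-u|^2.$$
Averaging over $i$ and applying Jensen's inequality, the regret in round $t$, divided by $N$, is at most
$$3He_t+\bar g_t^\top(\bar x_t-u)-\tfrac p2|\bar x_t-u|^2.$$
Since $\bar x_{t+1}=\bar x_t-\eta_t\bar g_t$, the last two terms together are at most
$$\tfrac{p(t-1)}2|\bar x_t-u|^2-\tfrac{pt}2|\bar x_{t+1}-u|^2+\tfrac{H^2}{2pt}.$$
These telescope as in [13]. By (5), $\sum_{t\le T}e_t\le\kappa G\big(Z+H(1+\ln T)/p\big)$. The result follows from the bounds on $G$. □

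### C. From responses to regret

Take $d=1$, admissible $\mathsf L_1,\dots,\mathsf L_K$, and inputs $v_1,\dots,v_K\in[-1,1]^N$. Let $\hat x_1,\dots,\hat x_K$ be produced by (1) from the zero state, with $-\eta_tg_t$ replaced by $v_t$. For an agent $j$, define
$$V=-\sum_{t=1}^K\bar v_t\,\hat x_t^j.$$

**Lemma V.3. (Realization by admissible costs):** *There is an instance on the periodic repetition of $\mathsf L_1,\dots,\mathsf L_K$, with zero initial state and $u=0$, such that*
$$\liminf_{T\to\infty}\frac{p\,\mathcal R^j(0,T)}{H^2\ln T}\ge\frac{NV}{16K}.$$

*Proof.* Let $\varphi(0)=0$, and let $\varphi'(x)$ be $px$ clipped to $[-H/2,H/2]$. Use the costs $f_t^i(x)=\varphi(x)+c_t^ix$. Here $c_t=0$ for $t\le n_1K$, and
$$c_{nK+t}=-\tfrac H4\varepsilon_nv_t\qquad(n\ge n_1,\ 1\le t\le K),$$
with signs $\varepsilon_n\in\{\pm1\}$ chosen below. These costs are convex and $H$-Lipschitz. They are $p$-strongly convex on $I=[-\frac H{2p},\frac H{2p}]$ and have their minimizers there.

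We first check that the iterates stay in $I$, whatever the signs. The subgradients vanish up to time $n_1K$. So (5) gives $e_t\le\kappa GH/(pn_1K)$, which is at most $H/(4p)$ for $n_1$ large. If $|\bar x_t|\le H/(4p)$, then every $x_t^i$ lies in $I$, and
$$\bar x_{t+1}=\Big(1-\frac1t\Big)\bar x_t-\frac{\bar c_t}{pt}$$
again has modulus at most $H/(4p)$. The claim follows by induction.

Consequently $g_t=px_t+c_t$, and the dynamics is linear. By superposition,
$$x_{nK+t}=y_{n,t}+\varepsilon_n\frac H{4pnK}\,\hat x_{n,t}\qquad(1\le t\le K),$$
where $y_{n,t}$ depends only on earlier signs and $\hat x_{n,t}$ depends on no sign. As $n\to\infty$, we have $pnK\eta_{nK+t}\to1$, and the damping coefficient $p\eta_{nK+t}$ tends to zero. Hence $\hat x_{n,t}\to\hat x_t$. It follows that
$$\sum_{t=1}^K(\mathbb 1^\top c_{nK+t})\,x^j_{nK+t}=\varepsilon_nB_n+\frac{NH^2(V+o(1))}{16pnK},$$
where $B_n$ depends only on earlier signs. Choose the signs recursively so that $\varepsilon_nB_n\ge0$.

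Since $\varphi\ge0$, we have $\mathcal R^j(0,T)\ge\sum_{t\le T}(\mathbb 1^\top c_t)x_t^j$. Sum over the complete periods. The last, incomplete period contributes a bounded amount. □

**Corollary V.4. (Regret from the maximum-norm gain):** *For any $k\ge0$ admissible Laplacians,*
$$\Gamma_N\ge\frac{N\|\Psi\|_\infty}{16(k+2)}.\tag{6}$$
*If $\theta\ge1$, then also*
$$\Gamma_N\ge\frac{N\big(\frac12\|\Phi^+-\mathrm M\|_\infty-1\big)}{16(k+3)}.\tag{7}$$

*Proof.* Pad the list with one arbitrary admissible Laplacian at each end, so that $K=k+2$. Let row $j$ of $\Psi$ have the largest absolute sum, and let $v_1$ be its sign pattern. Take $v_K=-\mathbb 1$ and all other inputs zero. Then $\hat x_1=0$ and $\hat x_K=\Psi v_1$, so $V=\|\Psi\|_\infty$. This proves (6).

For (7), append the admissible Laplacian $\mathrm I-\mathrm M$ to the original list, and call the new response $\Psi'$. Appending it multiplies $\Phi^\pm-\mathrm M$ by $1-\theta_\pm$, so
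$$(1-\theta_-)(\Psi-\mathrm M)-(\Psi'-\mathrm M)=\theta(\Phi^+-\mathrm M).$$
Since $|1-\theta_-|\le1$, one of $\Psi$ and $\Psi'$ has norm at least $\frac12\|\Phi^+-\mathrm M\|_\infty-1$. Apply (6). □

### D. Graph sequences with large response

For a partition $\pi$ of the agents, let $E_\pi$ be the matrix that averages over each block. Put $\omega=1-1/\chi$ and
$$\mathsf L_\pi=(1-\omega)(\mathrm I-\mathrm M)+\omega(\mathrm I-E_\pi),\qquad S_\pi=\theta\omega E_\pi-\beta\mathrm I.$$
The Laplacian $\mathsf L_\pi$ is admissible, since its nonzero eigenvalues belong to $\{1/\chi,1\}$. We have $\|S_\pi\|_2\le1$ and $\mathrm I-\theta\mathsf L_\pi=S_\pi+\theta(1-\omega)\mathrm M$. All these matrices commute with $\mathrm M$. For the list $\mathsf L_{\pi_1},\dots,\mathsf L_{\pi_k}$, it follows that
$$\Phi^+-\mathrm M=S_{\pi_k}\cdots S_{\pi_1}-(1-\theta/\chi)^k\,\mathrm M,\tag{8}$$
where $|1-\theta/\chi|\le1$. The same formula holds for $\Phi^-$, with $\theta$ and $\beta$ replaced by $\theta_-$ and $\theta_--1$.

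The next result amplifies any failure of $\ell_r$ nonexpansiveness on one block, however small, to the full exponent $1/r$. Its first step uses the standard tensor power trick and the method of types.

**Proposition V.5. (Amplification):** *Suppose $S=\theta\omega\mathrm M_m-\beta\mathrm I_m$ satisfies $\|S\|_r>1$ for some $m$ and some $r>2$. Then there are $c,C>0$ such that, for every large $N$, some $k\le C\ln N$ partitions of $N$ agents satisfy*
$$\|S_{\pi_k}\cdots S_{\pi_1}\|_\infty\ge cN^{1/r}.$$

*Proof.* Let $q=r/(r-1)<2$. Since $S$ is symmetric, there is a vector $f$ with $\|f\|_q=1$ and $\lambda:=\|Sf\|_q>1$.

*Step 1: a map between constant vectors.* On $X=\{1,\dots,m\}^n$, consider $U=S^{\otimes n}$. It is a product of $n$ matrices $S_\pi$, the $i$th partition consisting of the lines in coordinate direction $i$.

Permutations of the $n$ coordinates split $X$ into at most $(n+1)^m$ orbits, and they commute with $U$. Hence, for any orbits $\mathcal A$ and $\mathcal B$, the vector $U\mathbb 1_{\mathcal A}$ takes a constant value $U_{\mathcal{BA}}$ on $\mathcal B$. The vector $f^{\otimes n}$ is constant on each orbit $\mathcal A$, with modulus at most $|\mathcal A|^{-1/q}$. Therefore
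$$\lambda^n=\|Uf^{\otimes n}\|_q\le\sum_{\mathcal A,\mathcal B}|U_{\mathcal{BA}}|\big(|\mathcal B|/|\mathcal A|\big)^{1/q}.$$
Fix $n$ with $\lambda^n>(n+1)^{2m}$. For some pair of orbits, the numbers $\alpha=|U_{\mathcal{BA}}|$ and $b=|\mathcal B|/|\mathcal A|$ then satisfy $\alpha^qb>1$. On the other hand, $\|U\|_2\le1$ gives $\alpha^2b\le1$. As $q<2$, it follows that $\alpha<1$ and $b>1$.

*Step 2: iteration.* Choose an integer $N_0\ge1+|\mathcal B|/(b-1)$, and put $N_{l+1}=|\mathcal B|\lfloor N_l/|\mathcal A|\rfloor$. From $bN_l-|\mathcal B|\le N_{l+1}\le bN_l$ we obtain
$$b^l\le N_l\le N_0b^l.$$

Start with the indicator of $N_0$ agents. Suppose that after $l$ stages the vector equals $U_{\mathcal{BA}}^{\,l}$ on a set of $N_l$ agents and vanishes on all agents not yet used. Form $\lfloor N_l/|\mathcal A|\rfloor$ disjoint groups of size $|\mathcal A|$ in that set. Using new agents, complete each group to a copy of $X$ in which the group is $\mathcal A$.

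Apply the $n$ factors of $U$ in all copies simultaneously, with every other agent forming a singleton block. Unused agents remain at zero. On the union of the copies of $\mathcal B$, which has $N_{l+1}$ elements, the new vector equals $U_{\mathcal{BA}}^{\,l+1}$.

The first $l$ stages use at most $N_0+m^n\sum_{i<l}N_i\le C_1b^l$ agents, for a constant $C_1$. Take the largest $l$ with $C_1b^l\le N$, and set $k=nl$. The resulting product maps a vector of $\ell_1$ norm $N_0$ to one of $\ell_1$ norm at least
$$\alpha^lb^l\ge b^{l/r}\ge\big(N/(C_1b)\big)^{1/r}.$$
Transposition reverses the order of the factors and turns the induced $\ell_1$ norm into the induced maximum norm. □

*Proof of Theorem IV.1(ii).* If $\theta\le1$, then (6) with $k=0$ gives $\Gamma_N\ge N/32$, which suffices.

If $\theta>1$, choose $r>r(\theta)$ with $1/r>\gamma'$. Condition (2) fails for this $r$, so Proposition V.1 gives an $m$ with $\|\theta\mathrm M_m-\beta\mathrm I_m\|_r>1$. By continuity, the hypothesis of Proposition V.5 holds for all sufficiently large $\chi$. Combining that proposition with (7) and (8) gives $\Gamma_N\ge c'N^{1+1/r}/\ln N$ for some $c'>0$ and all large $N$. □

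The next proof uses the identity $(2\mathrm M_4-\mathrm I)(-1,1,1,1)^\top=(2,0,0,0)^\top$, familiar from Grover's search algorithm [14] on four items. We first accumulate disagreement, then concentrate it on one agent, and finally charge that agent for it.

*Proof of Theorem IV.2.* Assume $\chi\ge n\ge16$, and note that $2-\theta\le2/\chi$. Identify the agents with $\{1,2,3,4\}^n$, and let $\pi_i$ be the partition into lines in direction $i$. Put $j=(1,\dots,1)$ and $v=(-1,1,1,1)^{\otimes n}$. Let $\Phi^\pm$ correspond to $\mathsf L_{\pi_1},\dots,\mathsf L_{\pi_n}$.

The first entry of $(\theta\omega\mathrm M_4-\beta\mathrm I)(-1,1,1,1)^\top$ is $\beta+\theta\omega/2\ge2(1-2/\chi)$. Since $(1-2/n)^n\ge1/9$, formula (8) gives
$$\big((\Phi^+-\mathrm M)v\big)_j\ge2^n/9-1.$$
For the other mode,
$$\|\theta_-\omega\mathrm M_4-(\theta_--1)\mathrm I\|_\infty\le\nu:=\max\{1,3/\mu^2-1\}<2,$$
so $\|\Phi^--\mathrm M\|_\infty\le\nu^n+1$.

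Let $\ell=\lfloor\chi/4\rfloor$. Apply Lemma V.3 to the following period, of length $K=2\ell+n\le2\chi$:

1. $\ell$ rounds with Laplacian $(\mathrm I-\mathrm M)/\chi$ and input $v$;
2. $n$ rounds with Laplacians $\mathsf L_{\pi_1},\dots,\mathsf L_{\pi_n}$ and input $0$;
3. $\ell$ rounds with Laplacian $(\mathrm I-\mathrm M)/\chi$ and input $-\mathbb 1$.

In phases 1 and 3 the modal matrices are stochastic. They multiply disagreement by $\rho_\pm=1-\theta_\pm/\chi$, and $\rho_\pm^i\in[1/2,1]$ for $0\le i\le\ell$. In phase 1 we therefore have $|\hat x_t^j|\le\kappa\ell$, so that phase contributes at least $-\kappa\ell^2$ to $V$. Phase 2 contributes nothing.

At time $\ell+n+1+i$, for $0\le i<\ell$, the two modes have a common mean of modulus at most $\ell$. Their disagreements are
$$\rho_\pm^i\Big(\sum_{s=0}^{\ell-1}\rho_\pm^s\Big)(\Phi^\pm-\mathrm M)v,$$
and the scalar factors lie in $[\ell/4,\ell]$. By (3), $\hat x_t^j\ge\ell(2^n/36-C_a\nu^n)$ throughout phase 3.

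As $\nu<2$, it follows that $V\ge\ell^2\sqrt N/40$ once $n\ge n_0(a)$. The result now follows from Lemma V.3, together with $\ell\ge\chi/8$ and $1/(1-\rho)\le\mu^2\chi$. □

*Proof of Theorem IV.3.* Choose a prime $D\equiv1\pmod4$ so large that $\epsilon=2\sqrt D/(D+1)$ satisfies
$$\frac{1+\epsilon}{1-\epsilon}\le\chi,\qquad\theta':=\frac\theta{1+\epsilon}>1.$$
Let $W$ be the simple random walk matrix of one of the graphs from Section II. Then $\mathsf L=(\mathrm I-W)/(1+\epsilon)$ is admissible. Use it in every round, including the padding in Corollary V.4, and take $k=\lceil\frac13\log_DN\rceil-1$.

Since $2k$ is less than the girth, any two walks of length at most $k$ with the same endpoints have lengths of the same parity. Thus no cancellation occurs in any entry of the binomial expansion of $\Phi^+=(\theta'W-(\theta'-1)\mathrm I)^k$. Hence $\|\Phi^+\|_\infty=(2\theta'-1)^k$.

Moreover, $\|\mathrm I-\theta_-\mathsf L\|_\infty=|1-\theta'/\mu^2|+\theta'/\mu^2\le2\theta'-1$. The triangle inequality then gives $\|\Psi\|_\infty\ge(2\theta'-1)^k$. By (6), any positive $\delta<\frac13\log_D(2\theta'-1)$ works for large $N$. □

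## VI. Conclusions

The Euclidean stability interval of the dynamics in [1] splits into two halves. On the lower half, the worst-case regret is linear in the network size up to a logarithm. On the upper half it is polynomially larger whenever the eigenvalue ratio exceeds one. Its exponent, in the limit of large eigenvalue ratio, is the reciprocal of the largest admissible power in (2), plus one.

We have not determined the exact exponent for a prescribed finite ratio $\chi$, nor for a fixed graph. It would also be interesting to know whether momentum or higher-order consensus filters have a similar threshold.

## Appendix

**Lemma A.1. (Properties of the exponent):** *For $\theta\in(1,2)$, the number $r(\theta)$ exists and satisfies*
$$r(\theta)\ge2+\log_8(1/\beta^2),\qquad(1+2\beta)^{r(\theta)}\le1+4r(\theta).$$
*Consequently $0<\gamma<1/2$, with $\gamma\to0$ as $\theta\downarrow1$ and $\gamma\to1/2$ as $\theta\uparrow2$. Moreover, $\gamma(\theta)\le1/4$ if and only if $\beta+1/\beta\ge1+\sqrt3$.*

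*Proof.* The set of $r\ge2$ satisfying (2) is closed and contains $2$. Taking $y=-2$ in (2) gives $(1+2\beta)^r\le1+2r\theta\le1+4r$. So the set is bounded, its maximum exists, and the second inequality holds.

For the first inequality, suppose $r\ge2$ and $\beta^28^{r-2}\le1$. Put $\alpha=r-1$ and $J(s)=\operatorname{sign}(s)|s|^\alpha$. Let $F(y)$ be the left side of (2) minus its right side. Then $F(0)=0$ and
$$F'(y)/r=\big(J(1+y)-1\big)-\beta\big(1-J(1-\beta y)\big).$$
For $v\ge0$ we have $J(1+v)+J(1-v)\ge2$. This follows from convexity when $v\le1$ and from superadditivity of $s\mapsto s^\alpha$ when $v\ge1$. Taking $v=\beta y$ shows that $F'(y)\ge0$ for $y\ge0$.

For $y=-v<0$, considering $v\le1$ and $v\ge1$ separately gives
$$(1+v)^\alpha-1\le(2^\alpha-1)\max\{v,v^\alpha\},\qquad1-J(1-v)\ge2^{1-\alpha}\max\{v,v^\alpha\}.$$
Convexity and the inequality $2^\alpha-1\le4^{\alpha-1}$ now yield
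$$\beta\big((1+\beta v)^\alpha-1\big)\le\beta^2\big((1+v)^\alpha-1\big)\le\beta^28^{r-2}\big(1-J(1-v)\big)\le1-J(1-v).$$
Hence $F'(y)\le0$ for $y<0$, and (2) holds.

The two limits follow from the two inequalities, since $3^r>1+4r$ for $r>2$.

Finally, Proposition V.1 and Riesz–Thorin interpolation with $\ell_2$ show that $r(\theta)\ge4$ if and only if (2) holds for $r=4$. In that case (2) reads
$$6(1-\beta^2)+4(1+\beta^3)y+(1-\beta^4)y^2\ge0\qquad\text{for all }y.$$
The discriminant condition is $2(1-\beta+\beta^2)^2\le3(1-\beta)^2(1+\beta^2)$. Dividing by $\beta^2$ shows that it is equivalent to $\beta+1/\beta\ge1+\sqrt3$. □
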